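# The Computational Price of Representation Retrieval: Conditional Hardness of the Oracle Rate and a Tight Statistical Query Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In representation retrieval, each of many data sources builds its predictor from a shared dictionary of $D$ representers, with coefficients of $\ell_1$ norm at most $\sqrt k$. Known bounds for the global empirical risk minimizer suggest that order $k\log D$ observations per source suffice. We study the computational cost of reaching constant excess risk from $\rho k\log D$ observations per source. First, if sparse noisy parities or juntas are hard to detect, then no polynomial-time learner succeeds for any constant $\rho$, even with arbitrary predictors and any polynomial number of sources. Second, for $D\ge k^2$ and $2\le\rho\le k^c$, every statistical query learner has cost $D^{\Omega(\log k/\log\rho)}$. Third, we match this exponent up to a constant when also $\rho\ge C\log^2k$, by an algorithm that learns a matrix-valued dictionary. Here $c$ and $C$ are absolute constants. The algorithm needs representers that are linear in fixed features, bounded second moments, and convex Lipschitz losses. It allows arbitrary dictionaries, retrieval patterns, covariate shift, posterior drift and blockwise missingness.

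## 1 Introduction

Data integration is most useful when sources are numerous and individually small. Such sources rarely share one model. The Representation Retrieval ($R^2$) framework of Xu and Qu (2025), like the sparse coding model of Maurer et al. (2013), asks only that they share a dictionary of $D$ representers. Each source retrieves its own combination, with coefficients of $\ell_1$ norm at most $\alpha$.

Both papers prove excess risk bounds that approach the order
$$\alpha\sqrt{\log D/n}\tag{1.1}$$
as the number of sources grows, where $n$ is the sample size per source. We call (1.1) the *oracle rate*, since it is the Lasso bound for a known dictionary. We write $k=\alpha^2$, because $k$ coefficients of unit Euclidean norm have $\ell_1$ norm at most $\sqrt k$. The oracle rate promises that about $k\log D$ observations per source are enough, however many representers the other sources need.

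This promise concerns the global minimizer of a nonconvex problem, whereas both papers compute by alternating minimization. It is therefore natural to ask whether any efficient method keeps the promise. Hardness of the optimization problem does not settle this. A learner may use a different kind of predictor, and may draw on far more sources than are statistically necessary.

We answer the question in terms of the *oversampling factor* $\rho=n/(k\log D)$, at excess risk $1/10$.

1. **The oracle rate is computationally out of reach.** If sparse noisy parities or juntas are hard to detect, no polynomial-time learner succeeds at any constant $\rho$ from polynomially many sources (Theorem 4.1). Empirical risk minimization succeeds on the same instances once $\rho$ is a large constant.
2. **The gap is polynomial for statistical queries.** Unconditionally, for $D\ge k^2$ and $2\le\rho\le k^c$, statistical query learners have cost $D^{\Omega(\log k/\log\rho)}$ (Theorem 4.2). This is superpolynomial whenever $\rho=k^{o(1)}$.
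3. **The exponent is tight.** Consider linear representers, bounded second moments and convex Lipschitz losses. For $D\ge k^2$ and $\rho\ge C\log^2k$, an algorithm succeeds with $D^{O(1+\log k/\log\rho)}$ sources and time, up to polynomial factors in the dimension and $n$ (Theorem 4.3 and Corollary 4.1).

Thus, for each fixed $\eta>0$, order $k^{1+\eta}\log D$ observations per source suffice in polynomial time, and the lower bounds show that $\eta$ cannot be removed.

### 1.1 Related works

For a fully shared linear subspace, efficient algorithms and sharp rates are available; see Ding et al. (2026) and Cai et al. (2026). When each source retrieves one representer, the model is a mixture of regressions observed in batches. Kong et al. (2020) and Diakonikolas et al. (2025) trade batch size against computation in that model, under higher-moment assumptions, and need quasi-polynomial time at polylogarithmic batch sizes. The barrier found here is different. It comes from combining many representers, and it disappears for bounded $k$.

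For fully observed vectors, dictionary learning is NP-hard (Tillmann, 2015), and Bhaskara and Tai (2019) give bicriteria approximations. The closest algorithmic work is that of Hazan and Ma (2016). Their sum-of-squares relaxation encodes $p$-dimensional vectors with length $\tilde O(\alpha^2D^{1/t}/\varepsilon^2)$, using $p^{O(t)}$ training vectors. Our algorithm never observes the parameter of a source, and its power of $p$ does not grow with $t$.

Several tools are borrowed. The nested moment projections follow Liu and Li (2022) and Diakonikolas and Kane (2024). Semidefinite analogues of dictionaries appear in Soh and Chandrasekaran (2019). We also use matrix exponentiated gradient (Tsuda et al., 2005), spectral truncation (Minsker, 2018) and online gradient boosting (Beygelzimer et al., 2015). The new algorithmic step is a small semidefinite program that turns projected moments into a matrix dictionary. It relaxes a $2\to2t$ norm, a problem studied recently by Hopkins and Tiegel (2026).

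Our query bound follows the moment-matching principle of Diakonikolas et al. (2017). Our reduction uses the classical hybrid argument for composing pseudorandom generators, arranged so that the output splits into small hidden blocks of low entropy. Daniely et al. (2013) prove an earlier trade-off between samples and computation for a single task.

### 1.2 Organization

Section 2 gives the setup, Section 3 the algorithm, and Section 4 the results. Section 5 discusses what remains open. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants. Source $s\in[S]$ supplies $n$ independent observations $(x,y)$ from a law $\mu^{(s)}$, with $x\in\mathbb R^p$. Different sources are sampled independently. The risk of a predictor $f$ is $\mathcal R_s(f)=\mathbb E\,\ell_s(y,f(x))$. We identify a vector $w$ with the function $\langle w,\cdot\rangle$.

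**Assumption 2.1.** For every source, $\mathbb E\,xx^\top\preceq I$. The loss $\ell_s(y,\cdot)$ is convex and $1$-Lipschitz, and $\mathbb E|\ell_s(y,0)|<\infty$.

A dictionary $\Theta=(\theta_1,\dots,\theta_D)$ consists of vectors with $\|\theta_d\|\le1$. Source $s$ has coefficients with $\|\beta^{(s)}\|_1\le\alpha$. Following Xu and Qu (2025), the *integrativeness* of $\theta_d$ is $\gamma_d=\#\{s:\beta_d^{(s)}\ne0\}$. The excess risk of predictors $\hat f_1,\dots,\hat f_S$ is
$$\mathcal E=\frac1S\sum_s\mathcal R_s(\hat f_s)-\inf_{\Theta,\beta}\frac1S\sum_s\mathcal R_s(\Theta\beta^{(s)}).$$

**Remark 2.1.** The laws $\mu^{(s)}$ need not be related, and $x$ may be any fixed feature expansion. Blockwise missingness is covered by setting the features of unobserved modalities to zero. A modality-specific representer is then a vector supported on one modality.

### 2.1 Models of computation

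A polynomial-time learner is a randomized algorithm whose training and prediction times are polynomial in $S,n,p,D$. Its predictors may have any form. For our algorithm we count real arithmetic operations and loss evaluations, and treat spectral decomposition as a polynomial-time operation.

In the statistical query (SQ) model (Kearns, 1998), sources are drawn from a distribution called the *environment*. A query is any $[-1,1]$-valued function of the **entire sample** of one source. The oracle returns its expectation up to an adversarial error $\kappa\le1$. After $q$ adaptive queries, the learner outputs a rule that maps a source's sample to a predictor. Its *cost* is $q/\kappa^2$. In the excess risk, averages over sources become expectations over the source and its sample.

## 3 Methodology

The algorithm has parameters $t\in\mathbb N$, $\lambda\in(0,1/2]$ and $K\ge5$. Put
$$\xi=\frac{\lambda^{2t}}{27t^2},\quad r=\lceil1/\xi\rceil,\quad J=\lceil\lambda^{-2t-1}\rceil,\quad N=2trJ,\quad T=\lceil\lambda^{-2}\rceil,\quad m=\big\lceil\lambda^{-2}\log(2N\lambda^{-2t})\big\rceil.$$
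Each source splits its sample into four folds of sizes $m,m,2t,m$.

### 3.1 Matrix dictionaries

A *matrix dictionary* is a map $A(x)=\sum_{i=1}^px_iA_i$, with symmetric $A_i$, such that $\sum_iA_i^2\preceq I$ and every $A(x)$ has spectrum symmetric about zero. Write
$$\|x\|_A=\|A(x)\|=\lambda_{\max}(A(x)).$$
An ordinary dictionary corresponds to the diagonal matrix with entries $\pm\langle\theta_d,x\rangle$. Direct sums of matrix dictionaries are matrix dictionaries. Moreover,
$$\mathbb E\,zz^\top\preceq I\ \Longrightarrow\ \mathbb E\,A(z)^2\preceq I,\tag{3.1}$$
because $\mathbb E\|\sum_iz_iA_iv\|^2\le\sum_i\|A_iv\|^2$ for every $v$. In particular, $\|x\|_A\le\|x\|$. We write $[X]$ for the symmetric matrix $X$ with its eigenvalues truncated to $[-1/\lambda,1/\lambda]$.

### 3.2 Learning a dictionary from moments

Consider a uniformly chosen source with an independent copy of its data. A *state* consists of this source and some of its folds. A vector $h$ determined by the state is *observable* if each remaining observation can be turned into a *probe* $z$. Given the state, the probes must be i.i.d. with mean $h$ and satisfy $\mathbb E\,zz^\top\preceq I$. This implies $\|h\|\le1$.

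**Procedure Block$(h)$.**

*Step 1: project.* Set $r_0=1$ and $u_0(h)=1$. For $j=1,\dots,t$, let $M_j$ be the second moment matrix of $u_{j-1}(h)\otimes h$. Obtain a symmetric estimate $\hat M_j$, intended to satisfy
$$\|\hat M_j-M_j\|\le\xi.\tag{3.2}$$
Let the columns of $U_j$ be its leading $r_j=\min(r,r_{j-1}p)$ orthonormal eigenvectors. Set $u_j(h)=U_j^\top(u_{j-1}(h)\otimes h)$.

*Step 2: optimize.* With $P_0=1$, maximize $\langle P_t,U_t^\top\hat M_tU_t\rangle$ to additive accuracy $\xi$, subject to
$$0\preceq\Gamma_j\preceq P_{j-1}\otimes I_p,\qquad \operatorname{tr}_p\Gamma_j\preceq P_{j-1},\qquad P_j=U_j^\top\Gamma_jU_j\qquad(1\le j\le t).\tag{3.3}$$
Here $\operatorname{tr}_p$ is the partial trace over $\mathbb R^p$.

*Step 3: extract.* Let $L_j=P_j^{1/2}$, with pseudoinverse $L_j^+$, and put
$$B_j=L_j^+U_j^\top\Gamma_j(L_{j-1}^+\otimes I_p),\qquad B_j(x)v=B_j(v\otimes x).$$
Return
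$$A(x)=\bigoplus_{j=1}^t\begin{pmatrix}0&B_j(x)^\top\\B_j(x)&0\end{pmatrix}.$$

To estimate $M_j$, a source replaces the $j$ occurrences of $h$ in $u_{j-1}(h)\otimes h$ by $j$ probes from its third fold. It does this twice, with disjoint probes, and sets to zero any result whose norm exceeds $R=6\sqrt{rp}/\xi$. From the two results $v,v'$ it forms $Y_s=(vv'^\top+v'v^\top)/2$. Each source not used for an earlier estimate is selected independently with probability $\pi=\xi/(6tJT)$. We set $\hat M_j=(\pi S)^{-1}\sum_{s\text{ selected}}Y_s$.

One block may serve only a few sources. The next procedure repeatedly downweights the sources that are already served.

**Procedure Dictionary$(g)$.** Here $g$ is observable, and its state contains only the first fold. Let $z_1,\dots,z_m$ be probes from the second fold, and put $b_0=3\lambda$. For $l=0,\dots,J-1$, set
$$A^{l+1}=\mathrm{Block}(3\lambda g/b_l),\qquad b_{l+1}=\max\Big\{b_l,\ \Big\|\frac1m\sum_i[A^{l+1}(z_i)]\Big\|\Big\}.$$
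The vector $3\lambda g/b_l$ is observable once the second fold joins the state, with probes $3\lambda z/b_l$. Return $\bigoplus_lA^l$, which has size at most $N$.

### 3.3 Boosted retrieval

Put $a=K\alpha$. Let $\tilde\ell_s(y,u)$ be the average of $\ell_s(y,\cdot)$ over $[u-a\lambda,u+a\lambda]$, and let $F_s(w)=\mathbb E\,\tilde\ell_s(y,\langle w,x\rangle)$.

On its first fold $(x_i,y_i)_{i\le m}$, each source maintains vectors $w_i^\tau$, starting from $w_i^0=0$. Stage $\tau=1,\dots,T$ has two steps.

*Learn.* Set $\mathcal A_\tau=\mathrm{Dictionary}(g^\tau)$, where
$$g^\tau=-\frac1m\sum_i\nabla F_s(w_i^{\tau-1}).$$
A probe for $g^\tau$ is $-\tilde\ell_s'(y,\langle w_i^{\tau-1},x\rangle)x$, with a fresh observation $(x,y)$ and a fresh uniform index $i$.

*Retrieve.* Put $z_i=-\tilde\ell_s'(y_i,\langle w_i^{\tau-1},x_i\rangle)x_i$. With $A=\mathcal A_\tau$, define $W_i$ and $v_i$ by
$$W_i\propto\exp\Big(\lambda\sum_{i'<i}[A(z_{i'})]\Big),\qquad\operatorname{tr}W_i=1,\qquad\langle v_i,x\rangle=\operatorname{tr}(W_iA(x)).\tag{3.4}$$
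Update $w_i^\tau=(1-\eta_\tau)w_i^{\tau-1}+\eta_\tau av_i$, where $\eta_\tau=2/(\tau+1)$.

Finally, each source reruns the $T$ retrieval steps on its fourth fold and outputs $\hat w_s=m^{-1}\sum_iw_i^T$. Each $w_i^\tau$ uses only the first $i-1$ observations of the fold. This is why all stages can share one fold.

## 4 Theoretical Results

We first describe the hard sources and state the two lower bounds. We then give the guarantee for Section 3.

For $\sigma\in\{\pm1\}^p$, define a source $\mu_\sigma$ as follows. The label $y$ is a uniform sign, and $x=y\omega/\sqrt2$. The $\omega_j$ are independent signs, independent of $y$, with means $\sigma_j/\sqrt p$. The loss is the hinge loss $(1-yu)_+$. Assumption 2.1 holds, since $\mathbb E\,xx^\top\preceq(I+\sigma\sigma^\top/p)/2$.

**Lemma 4.1.**

(a) *Take at most $k$ disjoint blocks $B\subset[p]$, each of size $L\le p/k$, covering a fraction $\varphi$ of the coordinates. Let $\sigma_B$ agree with $\sigma$ on $B$ and vanish elsewhere. Combine the representers $\sigma_B/\sqrt L$ with coefficients $\sqrt{L/p}$. The coefficients have $\ell_1$ norm at most $\sqrt k$, and the risk under $\mu_\sigma$ is at most $1-0.455\varphi$. The same holds if each representer's output is truncated to $[-21,21]$.*

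(b) *If $\sigma$ is uniform and $n\le p/16$, every predictor trained on $n$ observations of $\mu_\sigma$ has expected risk at least $0.746$.*

It therefore suffices to construct sign vectors that look uniform but take few values on each of $k$ hidden blocks.

**Remark 4.1.** These sources are statistically easy when $p\le33n$. For a $1$-Lipschitz loss in $[0,1]$, Theorem 1 of Maurer et al. (2013) bounds the excess risk of empirical risk minimization, with probability $1-\zeta$, by
$$\alpha\sqrt{\frac{2S_1(D+12)}{nS}}+\alpha\sqrt{\frac{8S_\infty\log(2D)}n}+\sqrt{\frac{8\log(4/\zeta)}{nS}}.$$
Here $S_1$ and $S_\infty$ are the average trace and the average largest eigenvalue of the empirical second moment matrices. For our sources, $S_1=p/2$ and $\mathbb ES_\infty\le C$ (Vershynin, 2018, Theorem 4.4.5). Apply the bound to half the hinge loss of predictions truncated to $[-1,1]$. It gives $\mathbb E\mathcal E\le C\alpha\sqrt{\log D/n}$ once $S\ge pD$.

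Our first lower bound rests on the following detection problem. Fix a predicate $f:\{\pm1\}^t\to\{\pm1\}$ and a rational noise rate $\nu\ge0$. An algorithm draws independent samples, which are either all uniform on $\{\pm1\}^{M+1}$ or all of the form
$$(u,\ e\,f(u_{i_1},\dots,u_{i_t})).$$
Here $u$ is uniform on $\{\pm1\}^M$, the distinct indices $i_1,\dots,i_t$ are fixed but unknown, and $e$ is an independent sign with $\mathbb P(e=-1)=\nu$. The algorithm must identify the case with probability at least $2/3$.

**Assumption 4.1.** For every $\nu_0>0$ and $c_0>0$, there are $t$, $f$ and $\nu\le\nu_0$ such that no algorithm solves this problem in time $O(M^{c_0})$ for all large $M$.

**Remark 4.2.** The assumption follows from the usual conjecture that detecting $t$-sparse parities at constant noise takes time $M^{\Omega(t)}$; see Valiant (2015) for algorithms. It also follows if some family of noiseless juntas is equally hard to detect, such as the candidate of Blum et al. (1993). Either conjecture is enough.

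**Theorem 4.1.** *Suppose Assumption 4.1 holds, and fix any constants $\rho,c_1\ge1$. No polynomial-time learner achieves $\mathbb E\mathcal E\le1/10$ on all instances with sources of the form $\mu_\sigma$ and*
$$\alpha=\sqrt k,\qquad D=k^3,\qquad n\ge\rho k\log D,\qquad p\le33n,\qquad S\ge(npD)^{c_1}.$$

Hence no constant multiple of (1.1) is attainable in polynomial time from polynomially many sources. The next theorem quantifies the gap without an unproved assumption.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be an integer, and let $\alpha=\sqrt k$, $D\ge k^2$, $\rho\ge2$ and $k\le n\le\rho k\log D$. Suppose an SQ learner has excess risk at most $1/10$, with probability at least $1/2$, on every environment of sources $\mu_\sigma$ with $p\le33n$. Then*
$$q/\kappa^2\ \ge\ \tfrac12\,k^{\lfloor c\log D/\log\rho\rfloor}-100.$$

In both proofs, each source retrieves at most $k$ mutually orthogonal representers. By Lemma 4.1(a), both theorems also hold for truncated linear representers bounded by $21$. They therefore apply to the bounded representers considered by Xu and Qu (2025).

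We now turn to the algorithm. Its central property is that one learned matrix dictionary controls every possible representer.

**Lemma 4.2.** *If all estimates satisfy (3.2), then $\mathcal A=\mathrm{Dictionary}(g)$ is a matrix dictionary of size at most $N$, and*
$$\sup_{\|\theta\|\le1}\mathbb E\left(\frac{\langle\theta,g\rangle}{\|g\|_{\mathcal A}+3\lambda}\right)^{2t}\le5^{2t}.$$

**Theorem 4.3.** *Suppose Assumption 2.1 holds. Let $\zeta\in(0,1)$, $n\ge Ct\lambda^{-2}\log(1/\lambda)$ and $S\ge\lambda^{-Ct}p\log(2p/\zeta)$. The algorithm of Section 3 runs in time polynomial in $S,n,p$. With probability at least $1-\zeta$ over the learned matrix dictionaries,*
$$\frac1S\sum_s\Big\{\mathbb E\,\mathcal R_s(\hat w_s)-\mathcal R_s(\Theta\beta^{(s)})\Big\}\le18K\alpha\lambda+\alpha\sum_{d=1}^D\min\Big\{\frac{\gamma_d}S,\Big(\frac5K\Big)^{2t}\Big\}.\tag{4.1}$$
*This holds simultaneously for all $D$, $\Theta$ and $\beta$, and the expectation is over the fourth fold. In the SQ model, the algorithm has cost at most $(p\lambda^{-t})^C$ and excess risk at most $18K\alpha\lambda+\alpha D(5/K)^{2t}$.*

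The first term of (4.1) is the cost of retrieval within a source. The second shows the role of integrativeness. A rarely retrieved representer may be missed, but the charge for any representer is capped at a fraction $(5/K)^{2t}$ of the sources. For a fixed total $\sum_d\gamma_d$, the bound therefore favors widely shared representers. Raising $t$ lowers the cap at the price of computation, while raising $K$ lowers it at the price of observations.

**Corollary 4.1.** *Suppose Assumption 2.1 holds. Let $\Lambda=\alpha/\varepsilon\ge2$, $D\ge\Lambda$ and $\rho\ge C\log^2\Lambda$. If*
$$n\ge\rho\Lambda^2\log D,\qquad S\ge D^{C(1+\log\Lambda/\log\rho)}\,p\log(2p/\zeta),$$
*then the parameters can be chosen so that the right side of (4.1) is at most $\varepsilon$. In particular, for fixed $\eta\in(0,1]$, a sample size $n\ge C_\eta(\alpha/\varepsilon)^{2+\eta}\log D$ suffices in polynomial time with $D^{C/\eta}p\log(2p/\zeta)$ sources.*

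**Corollary 4.2.** *Let $\alpha=\sqrt k$, $D\ge k^2$, $C\log^2k\le\rho\le k^c$ and $n=\lfloor\rho k\log D\rfloor$, with $k\ge2$ an integer. Over environments satisfying Assumption 2.1 in dimension $p\le D^3$, the optimal worst-case SQ cost of excess risk $1/10$ is*
$$D^{\Theta(\log k/\log\rho)}.$$

## 5 Discussion

Statistically, many sources can replace knowledge of the dictionary. Under Assumption 4.1, or in the SQ model, polynomially many sources cannot fully replace it at polynomial cost. The obstruction applies to every penalty and every parametrization of the predictor. For linear representers, however, an extra factor $k^\eta$ of observations per source removes it under arbitrary heterogeneity.

Three limitations remain. The upper bound does not cover $\rho<C\log^2k$. Theorem 4.1 excludes constant oversampling for general algorithms, while the full range $\rho=k^{o(1)}$ is excluded only for SQ learners. Finally, the algorithm has large polynomial exponents and does not train nonlinear representers. It locates the computational boundary but is not proposed as a practical method.

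## Appendix A. Proofs of the lower bounds

Symbols introduced in this appendix are independent of those in Section 3.

### A.1 Proof of Lemma 4.1

(a) The coefficient norm is at most $k\sqrt{L/p}\le\sqrt k$. The variables
$$V_B=y\langle\sigma_B/\sqrt L,x\rangle=(2L)^{-1/2}\sum_{j\in B}\sigma_j\omega_j$$
are independent, with mean $\sqrt{L/(2p)}$ and variance at most $1/2$.

Truncation is odd, so it commutes with multiplication by $y$. It does not increase the variance. We claim that it multiplies the mean by a factor in $[1-1/400,1]$.

To see this, let $\psi(v)$ be $v$ minus its truncation. Give the signs $\sigma_j\omega_j$ a common mean $b\in[0,p^{-1/2}]$. At $b=0$ we have $\mathbb E\psi(V_B)=0$. Let $V'$ be $V_B$ with one summand omitted, so that $\mathbb EV'^2\le1$. Differentiating one coordinate at a time gives
$$0\le\frac{d}{db}\mathbb E\psi(V_B)\le\sqrt{L/2}\ \mathbb P(|V'|>20)\le\frac{\sqrt{L/2}}{400}.$$
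Integrating in $b$ proves the claim.

With or without truncation, the margin $Z=yf(x)$ thus satisfies $\mathbb EZ\ge0.9975\,\varphi/\sqrt2$ and $\mathbb EZ^2\le\varphi/2+\varphi^2/2\le\varphi$. Now use $(1-Z)_+\le1-Z+Z^2/4$.

(b) Given $n'$ observations, the $\sigma_j$ are independent under the posterior. Their posterior means $\hat\sigma_j$ are independent and centered, with a common variance $v$.

The quantity $\mathbb E(1-\hat\sigma_j^2)^{1/2}$ is the Hellinger affinity between the two laws of the $j$th coordinate's data. It equals $(1-1/p)^{n'/2}$. By Jensen's inequality,
$$v\le1-(1-1/p)^{n'}\le n'/p.\tag{A.1}$$

Truncating a predictor $f$ to $[-1,1]$ does not increase its hinge loss, which then equals $1-yf(x)$. Given the training data, a new $\omega$ has independent coordinates with means $\hat\sigma_j/\sqrt p$. The conditional mean of $yf(x)$ is that of the odd part of $f$ at $\omega/\sqrt2$, and this odd part has mean zero under uniform $\omega$. Cauchy–Schwarz therefore bounds the conditional mean by
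$$\Big\{\prod_j(1+\hat\sigma_j^2/p)-1\Big\}^{1/2}.$$
The expectation of this bound is at most $(e^{1/16}-1)^{1/2}\le0.254$. ∎

### A.2 Proof of Theorem 4.1

Suppose such a learner exists. Put $\epsilon=1/(100\rho)$. Choose $\nu_0\in(0,1/4)$ with $H_2(2\nu_0)\le\epsilon$, where $H_2$ is the binary entropy.

Fix any $t$, $f$ and $\nu\le\nu_0$. We solve the detection problem in polynomial time, with an exponent independent of these three choices. By adding unused arguments to $f$, we may assume $t\ge50$. Put $k=M-t$, and take $k$ sufficiently large.

**The generator.** Choose a constant $r$ with $(t/(t+1))^r\le\epsilon$. Let $h$ be the least positive integer for which $L=h(t+1)^r$ satisfies $2\epsilon L\ge\log_2k$. For large $k$ we also have $2\epsilon L\le2\log_2k$.

At level $j$ there is a sign array with $ht^{r-j}$ rows and $N_j$ columns, where $N_0=k$ and $N_{j+1}=(t+1)N_j+k$. The array at level zero is uniform. To pass from level $j$ to level $j+1$:

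1. Cut each column into $t$ consecutive pieces of equal height, and make these separate columns.
2. For each such group, append a *check column*, obtained by applying $f$ row by row with independent noise of rate $\nu$.
3. Append $k$ uniform *padding columns*.
4. Permute all columns by $\pi_j$.

The key consists of independent uniform permutations $\pi_0,\dots,\pi_{r-1}$. The final array is read as a vector $\sigma$ of length $p=hN_r$. Since $N_r=k\sum_{i\le r}(t+1)^i$,
$$kL\le p\le kL(1+1/t).$$

Set $n=\lfloor p/16\rfloor$, $D=k^3$ and $S=\lceil(npD)^{c_1}\rceil$. For large $k$, we have $p\le33n$, $p\le k^2$ and
$$n\ge\frac{k\log_2k}{32\epsilon}-1\ge\rho k\log D.$$
Generate $\sigma^1,\dots,\sigma^S$ with one key and otherwise independent randomness.

**A good dictionary exists.** The descendants of each level-zero column form a block of $L$ coordinates. The $k$ blocks are disjoint and are determined by the key. The content of a block is determined by $ht^r\le\epsilon L$ initial signs and at most $L$ noise signs.

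Call a block *typical* if at most $2\nu_0L$ of its noise signs are negative. By Chebyshev's inequality, this fails with probability at most $1/(\nu_0L)$, which tends to zero. A typical block has at most
$$2^{(\epsilon+H_2(2\nu_0))L}\le k^2$$
possible contents. Their normalizations, over all blocks, form a dictionary of size at most $D$.

The expected fraction of coordinates in typical blocks is at least $0.97$. By Lemma 4.1(a), the learner's expected average risk on $\mu_{\sigma^1},\dots,\mu_{\sigma^S}$ is at most
$$1-0.455\cdot0.97+0.1<0.66.$$

**The learner distinguishes the generator from uniform.** Given $S$ sign vectors, simulate their sources and run the learner. Choose a uniform source and a fresh observation from it. Accept with probability equal to half the hinge loss of the prediction truncated to $[-1,1]$.

On generated vectors, the acceptance probability is below $0.33$. On independent uniform vectors, the other sources carry no information about the chosen one. Lemma 4.1(b) then gives acceptance probability at least $0.373$. The gap exceeds $0.04$, with room to simulate the sources at finite precision.

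**Reduction to one predicate.** For $0\le j<r$ and $0\le i\le N_j$, define a distribution $H_{j,i}$ on $S$ vectors. Start with independent uniform arrays at level $j$. In passing to level $j+1$, replace the first $i$ check columns by uniform columns. Perform all later levels as usual.

Then $H_{0,0}$ is the generated distribution, $H_{j,N_j}=H_{j+1,0}$ for $j<r-1$, and $H_{r-1,N_{r-1}}$ is uniform. There are $\sum_{j<r}N_j\le p$ adjacent pairs $(H_{j,i-1},H_{j,i})$.

Choose such a pair uniformly. For each row of each of the $S$ arrays at level $j+1$, draw a fresh sample from the detection problem. Use its $M=t+k$ input signs for the $t$ pieces of column $i$ together with the $k$ padding columns. Use its label for check column $i$. Generate all other columns as in the chosen pair, apply a uniform $\pi_j$, and perform the later levels with fresh keys.

Uniform samples produce $H_{j,i}$. For planted samples, the unknown indices determine which input columns are pieces and which are padding. This assignment is the same in every row of every array, so it is absorbed by the uniform permutation $\pi_j$. The result is exactly $H_{j,i-1}$, whatever the unknown indices are.

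By telescoping, the acceptance probabilities in the two cases differ by at least $0.04/p$. Trials with fresh samples and keys are independent, and the uniform case can be simulated. Thus $O(p^2)$ trials solve the detection problem.

All arrays have at most $p\le k^2$ entries, and $S\le k^{7c_1}+1$. The total time is $O(M^{c_0})$, where $c_0$ depends only on $c_1$ and the learner. This contradicts Assumption 4.1. ∎

### A.3 Proof of Theorem 4.2

Put
$$b=\lfloor\log_2(D/k)\rfloor,\qquad L=\lceil16(n+1)/k\rceil,\qquad p=kL,\qquad t=\lfloor c\log D/\log\rho\rfloor.$$
We may assume $t\ge1$. We have $16(n+1)\le p\le33n$, $b\ge\frac14\log_2D$ and $L\le100\rho b$. For a sufficiently small absolute $c$,
$$\sum_{i<t}\binom Li\le(100e\rho b/t)^t<2^b.$$
We can therefore choose $a_1,\dots,a_L\in\mathbb F_2^b$ greedily so that any $t$ or fewer are linearly independent. For uniform $u\in\mathbb F_2^b$, any $t$ coordinates of the word $((-1)^{\langle a_j,u\rangle})_{j\le L}$ are independent uniform signs.

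An environment is indexed by a permutation $\pi$ of $[p]$ and a sign vector $\chi$. To draw $\sigma$, concatenate $k$ independent words, permute the coordinates by $\pi$, and multiply coordinatewise by $\chi$. There are at most $k2^b\le D$ block contents. By Lemma 4.1(a), some dictionary has risk at most $0.545$ on every source.

Let $\mathbb E_0$ refer to uniform $\sigma$, and let $\phi\in[-1,1]$ be a function of $n+1$ observations. We claim that, for independent uniform $\pi$ and $\chi$,
$$\mathbb E_{\pi,\chi}\big(\mathbb E[\phi\mid\pi,\chi]-\mathbb E_0\phi\big)^2\le k^{-t}.\tag{A.2}$$

The likelihood ratio of the data under $\mu_\sigma$, relative to the uniform mixture, is $\prod_j(1+\sigma_j\hat\sigma_j)$. For $I\subset[p]$, put $c_I=\mathbb E_0[\phi\prod_{j\in I}\hat\sigma_j]$. These products are orthogonal, with squared norms at most $16^{-|I|}$ by (A.1). Bessel's inequality gives $\sum_I16^{|I|}c_I^2\le1$. Moreover,
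$$\mathbb E[\phi\mid\pi,\chi]-\mathbb E_0\phi=\sum_{I\ne\emptyset}c_I\,m_\pi(I)\prod_{j\in I}\chi_j,$$
where $m_\pi(I)\in[-1,1]$ is the mean of the product over $I$ before multiplication by $\chi$.

This mean vanishes unless the block containing the first element of $I$ contains at least $t$ further elements of $I$. Under uniform $\pi$, that event has probability at most
$$\binom{|I|-1}{t}k^{-t}\le2^{|I|}k^{-t}.$$
Averaging the square first over $\chi$ and then over $\pi$ proves (A.2).

Now fix the learner's randomness and answer every query by its value under $\mathbb E_0$. The queries and the output rule are then independent of $(\pi,\chi)$. By (A.2), all answers are valid except with probability at most $qk^{-t}/\kappa^2$.

Apply (A.2) also to $yf(x)$, where $f$ is the truncated predictor trained on the first $n$ observations and $(x,y)$ is the last observation. By Lemma 4.1(b), the rule has risk at least $0.646$, except with probability at most $100k^{-t}$. Its excess risk then exceeds $1/10$. Success with probability $1/2$ on every environment therefore requires $(q/\kappa^2+100)k^{-t}\ge1/2$. ∎

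## Appendix B. Proofs of the upper bounds

We use two standard inequalities. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$.

The matrix Bernstein inequality (Tropp, 2012) concerns independent, centered, symmetric $d\times d$ matrices with $\|X_s\|\le L$ and $\|\sum_s\mathbb EX_s^2\|\le v$. It states that
$$\mathbb P\Big(\Big\|\sum_sX_s\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2v+2Lu/3}\Big).$$

In B.1–B.3, the learned matrices are held fixed, and probabilities refer to independent data.

### B.1 One block

**Lemma B.1.** *Under (3.2), $A=\mathrm{Block}(h)$ is a matrix dictionary of size at most $2tr$. For all $\|\theta\|\le1$,*
$$(\mathbb E\langle\theta,h\rangle^{2t})^{1/2}\le(\mathbb E\|h\|_A^{2t})^{1/2}+\lambda^t.$$

*Proof.* **Projection error.** Define isometries $V_0=1$ and $V_j=(V_{j-1}\otimes I)U_j$, so that $u_j(h)=V_j^\top h^{\otimes j}$.

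Since $\operatorname{tr}M_j\le1$, all eigenvalues of $M_j$ after the first $r$ are at most $\xi$. By (3.2), the discarded eigenvalues of $\hat M_j$ are at most $2\xi$. The residual
$$\delta_j=(I-U_jU_j^\top)(u_{j-1}(h)\otimes h)$$
therefore satisfies $\mathbb E\,\delta_j\delta_j^\top\preceq3\xi I$. We have the telescoping identity
$$h^{\otimes t}-V_tu_t(h)=\sum_{j=1}^t\big((V_{j-1}\otimes I)\delta_j\big)\otimes h^{\otimes(t-j)}.$$

For any fixed matrix $Z$ and any random vector $b$ with $\|b\|\le1$,
$$\mathbb E(\delta_j^\top Zb)^2\le\mathbb E\|Z^\top\delta_j\|^2\le3\xi\|Z\|_F^2.$$
So each summand in the identity has second moment matrix at most $3\xi I$. For every linear map $\Psi$ with $\|\Psi\|_F\le1$, it follows that
$$\big(\mathbb E\|\Psi h^{\otimes t}-\Psi V_tu_t(h)\|^2\big)^{1/2}\le t\sqrt{3\xi}.\tag{B.1}$$

**Every representer is feasible.** The choice $P_j=u_j(\theta)u_j(\theta)^\top$ and $\Gamma_j=P_{j-1}\otimes\theta\theta^\top$ satisfies (3.3). Every feasible point has $\operatorname{tr}P_j\le\operatorname{tr}\Gamma_j\le\operatorname{tr}P_{j-1}\le1$. Hence replacing $\hat M_t$ by $M_t$ changes its objective by at most $\xi$. The computed solution therefore satisfies
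$$\mathbb E\langle u_t(\theta),u_t(h)\rangle^2\le\mathbb E\|L_tu_t(h)\|^2+3\xi.\tag{B.2}$$

**Every feasible point gives a matrix dictionary.** Factor $B_j=E_jF_j$, where
$$E_j=L_j^+U_j^\top\Gamma_j^{1/2},\qquad F_j=\Gamma_j^{1/2}(L_{j-1}^+\otimes I).$$
Then $E_jE_j^\top=L_j^+P_jL_j^+\preceq I$. The constraints (3.3) give $F_j^\top F_j\preceq I$ and $\operatorname{tr}_p(F_j^\top F_j)\preceq I$. Writing $e_i$ for the coordinate vectors, we obtain
$$\sum_iB_j(e_i)B_j(e_i)^\top=B_jB_j^\top\preceq I,\qquad\sum_iB_j(e_i)^\top B_j(e_i)=\operatorname{tr}_p(B_j^\top B_j)\preceq I.\tag{B.3}$$
The off-diagonal block form makes the spectrum of $A(x)$ symmetric. Thus $A$ is a matrix dictionary, and $\|x\|_A=\max_j\|B_j(x)\|$.

Define $\Psi_0=1$ and $\Psi_j=B_j(\Psi_{j-1}\otimes I)$. The second inequality in (B.3) gives $\|\Psi_j\|_F\le1$. Also,
$$\|\Psi_th^{\otimes t}\|=\|B_t(h)\cdots B_1(h)\|\le\|h\|_A^t.$$
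The range of $\Gamma_j$ lies in that of $P_{j-1}\otimes I$, so $B_j(L_{j-1}\otimes I)U_j=L_j^+P_j=L_j$. Induction gives $\Psi_jV_j=L_j$.

Apply (B.1) to $\Psi=(\theta^{\otimes t})^\top$, then (B.2), and then (B.1) to $\Psi_t$. The total error is at most $(2t+1)\sqrt{3\xi}\le\lambda^t$. ∎

### B.2 Concentration and retrieval

**Lemma B.2.** *Let $A$ be a matrix dictionary of size at most $N$. Let $z_1,\dots,z_m$ be adapted, with $\mathbb E_{i-1}z_i=g_i$ and $\mathbb E_{i-1}z_iz_i^\top\preceq I$. Put $\bar g=m^{-1}\sum_ig_i$ and*
$$\Delta=\Big\|\frac1m\sum_i[A(z_i)]-A(\bar g)\Big\|.$$
*Then $\mathbb P(\Delta>3\lambda)\le\lambda^{2t}$. The vectors in (3.4) satisfy $\|v_i\|\le1$ and*
$$\mathbb E\frac1m\sum_i\langle v_i,g_i\rangle\ge\mathbb E\|\bar g\|_A-6\lambda.$$

*Proof.* Put $G_i=[A(z_i)]$ and $X_i=G_i-A(g_i)$. Use (3.1) and the scalar inequality $(|u|-1/\lambda)_+\le\lambda u^2/4$. They give
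$$\|\mathbb E_{i-1}X_i\|\le\lambda/4,\qquad\mathbb E_{i-1}G_i^2\preceq I,\qquad\mathbb E_{i-1}X_i^2\preceq(1+\lambda^2/16)I.$$
We have $\|\lambda X_i\|\le3/2$, and $e^u\le1+u+u^2$ for $|u|\le3/2$. Hence $\mathbb E_{i-1}e^{\pm\lambda X_i}\preceq e^{2\lambda^2}I$.

Iterating Golden–Thompson for both signs gives $\mathbb Ee^{m\lambda\Delta}\le2Ne^{2m\lambda^2}$. By the choice of $m$, Markov's inequality proves the tail bound, and Jensen's inequality gives $\mathbb E\Delta\le3\lambda$.

The bound $\|v_i\|\le1$ follows from $\|x\|_A\le\|x\|$. By Golden–Thompson, step $i$ increases $\log\operatorname{tr}\exp(\lambda\sum_{i'\le i}G_{i'})$ by at most $\lambda\operatorname{tr}(W_iG_i)+\lambda^2\operatorname{tr}(W_iG_i^2)$. Summing and taking expectations gives
$$\mathbb E\,\lambda_{\max}\Big(\frac1m\sum_iG_i\Big)\le\frac{\log N}{m\lambda}+\lambda+\frac\lambda4+\mathbb E\frac1m\sum_i\langle v_i,g_i\rangle.$$
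The left side is at least $\mathbb E\|\bar g\|_A-3\lambda$, and $\log N\le m\lambda^2$. ∎

### B.3 Proof of Lemma 4.2

Let $\Omega_l$ be the event $\|g\|_{A^{l+1}}>3b_l$. By Lemma B.2, the empirical norm used in $b_{l+1}$ has error at most $3\lambda$, except with probability $\lambda^{2t}$.

If $\Omega_l$ occurs and this estimate is accurate, then $b_l<1/3$ and $b_{l+1}>2b_l$. The sequence $b_l$ is nondecreasing and starts at $3\lambda$, so this happens for at most $1/\lambda$ indices. Hence
$$\sum_{l<J}\mathbb P(\Omega_l)\le1/\lambda+J\lambda^{2t}.$$
Some $l$ therefore has $\mathbb P(\Omega_l)\le2\lambda^{2t}$.

For this $l$, put $h=3\lambda g/b_l$. Then $\|h\|_{A^{l+1}}\le9\lambda$ outside $\Omega_l$, and $\|h\|_{A^{l+1}}\le1$ always. Lemma B.1 gives
$$(\mathbb E\langle\theta,h\rangle^{2t})^{1/2}\le(9^t+\sqrt2+1)\lambda^t\le(12\lambda)^t.$$
Since $b_J\ge b_l$, we obtain $\mathbb E(\langle\theta,g\rangle/b_J)^{2t}\le4^{2t}$.

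Lemma B.2, applied to $\mathcal A$, gives $b_J\le\|g\|_{\mathcal A}+3\lambda$ except with probability $\lambda^{2t}$. The exceptional event contributes at most $\lambda^{2t}(3\lambda)^{-2t}$ to the moment in Lemma 4.2. Finally, $4^{2t}+3^{-2t}\le5^{2t}$. ∎

### B.4 Proof of Theorem 4.3

The four folds have total size $3m+2t\le Ct\lambda^{-2}\log(1/\lambda)$.

**Accuracy of the moments.** There are $Q=tJT$ estimates. Fix one, and condition on all earlier selections and on the data of the selected sources. The unused sources retain their original independent laws.

Given a source's state, its untruncated vector is
$$\hat v=V_{j-1}^\top(z_1\otimes\cdots\otimes z_{j-1})\otimes z_j.$$
This vector has mean $u_{j-1}(h)\otimes h$, second moment matrix at most $I$, and dimension at most $rp$. By Cauchy–Schwarz, truncation changes its mean by at most $\mathbb P(\|\hat v\|>R)^{1/2}\le\xi/6$. Both means have norm at most one. Therefore
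$$\|\mathbb EY_s\|\le1,\qquad\Big\|\frac1S\sum_s\mathbb EY_s-M_j\Big\|\le\xi/3,$$
where these expectations use fresh data for every source.

We have $\|Y_s\|\le R^2$ and $Y_s^2\preceq(\|v'\|^2vv^\top+\|v\|^2v'v'^\top)/2$. Conditional independence of $v$ and $v'$ gives $\mathbb EY_s^2\preceq rpI$.

Apply matrix Bernstein to $\mathbf 1\{s\text{ selected}\}Y_s-\pi\mathbb EY_s$, over the unused sources. The norm bound is $2R^2$ and the variance bound is $\pi Srp$. The sampling error in $\hat M_j$ exceeds $\xi/3$ with probability at most
$$2rp\exp\{-\pi S\xi^3/(162rp)\}.$$

Over the whole algorithm, each source is selected independently with probability at most $\xi/6$. By a Chernoff bound, at most $\xi S/3$ sources are ever selected, except with probability $e^{-\xi S/18}$. Omitting them causes a further error of at most $\xi/3$.

The quantities $Q,r,1/\xi,1/\pi$ are all at most $\lambda^{-Ct}$. A union bound shows that (3.2) holds for every estimate with probability at least $1-\zeta$.

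**Risk.** Fix dictionaries for which (3.2) always holds. Define
$$q_s^\tau(\theta)=\mathbb P\big(|\langle\theta,g^\tau\rangle|>K(\|g^\tau\|_{\mathcal A_\tau}+3\lambda)\ \big|\ s\big).$$
Lemma 4.2 and Markov's inequality give $S^{-1}\sum_sq_s^\tau(\theta)\le(5/K)^{2t}$ for all $\|\theta\|\le1$. The fourth fold is independent of the dictionaries, so these probabilities also describe the final run.

Fix $s$ and put $w^*=\Theta\beta^{(s)}$. Since $\|g^\tau\|\le1$,
$$\mathbb E\langle g^\tau,w^*\rangle\le a\,\mathbb E\|g^\tau\|_{\mathcal A_\tau}+3a\lambda+\sum_d|\beta_d^{(s)}|\,q_s^\tau(\theta_d).\tag{B.4}$$

The smoothed loss satisfies $\ell_s\le\tilde\ell_s\le\ell_s+a\lambda/2$. Its derivative is bounded by one and is $1/(a\lambda)$-Lipschitz. Thus $F_s$ is convex and $1/(a\lambda)$-smooth.

All iterates have norm at most $a$. With $g_i=-\nabla F_s(w_i^{\tau-1})$, smoothness and convexity give
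$$F_s(w_i^\tau)-F_s(w^*)\le(1-\eta_\tau)\{F_s(w_i^{\tau-1})-F_s(w^*)\}+\eta_\tau\langle g_i,w^*-av_i\rangle+\frac{2a\eta_\tau^2}\lambda.$$
Let $\epsilon_\tau$ be the expectation of the left side, averaged over $i$. Lemma B.2 and (B.4) imply
$$\epsilon_\tau\le(1-\eta_\tau)\epsilon_{\tau-1}+\eta_\tau\Big\{9a\lambda+\sum_d|\beta_d^{(s)}|\,q_s^\tau(\theta_d)\Big\}+\frac{2a\eta_\tau^2}\lambda.$$
Multiply by $\tau(\tau+1)$ and sum over $\tau$. With $q_s=\sum_\tau\frac{2\tau}{T(T+1)}q_s^\tau$, this yields
$$\epsilon_T\le9a\lambda+\frac{8a}{\lambda(T+1)}+\sum_d|\beta_d^{(s)}|\,q_s(\theta_d).$$
Use $T\ge\lambda^{-2}$, convexity and the smoothing bound to conclude that
$$\mathbb E\,\mathcal R_s(\hat w_s)-\mathcal R_s(w^*)\le18a\lambda+\sum_d|\beta_d^{(s)}|\,q_s(\theta_d).$$
For each $d$, the sum of $q_s(\theta_d)$ over the sources retrieving $\theta_d$ is at most $\min\{\gamma_d,S(5/K)^{2t}\}$. Averaging over $s$ proves (4.1).

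**Computation.** The maps $u_j$ are evaluated recursively, so no tensor of dimension $p^t$ is formed. Program (3.3) has size polynomial in $t,r,p$. Its feasible set, in the variables $\Gamma_j$, is bounded and contains a ball of radius $(2p)^{-O(t)}$ around $\Gamma_j=(2p)^{-j}I$. The ellipsoid method therefore finds a feasible $\xi$-optimal point in polynomial time. All other steps involve polynomially many matrices of size at most $\max(N,rp)$.

In the SQ model, query the entries of $Y_s/R^2$, averaged over the probe indices, with tolerance $\xi/(3rpR^2)$. This ensures (3.2) with at most $Q(rp)^2$ queries. The risk argument is unchanged, with expectations over the environment in place of averages. ∎

### B.5 Proofs of the corollaries

For Corollary 4.1, take
$$\rho'=\min(\rho,\Lambda^8),\qquad K=5\rho'^{1/8},\qquad\lambda=\frac1{19K\Lambda},\qquad t=\Big\lceil\frac{4\log(D/\lambda)}{\log\rho'}\Big\rceil.$$
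Then $(5/K)^{2t}\le\lambda/D$, so the right side of (4.1) is at most $19K\alpha\lambda=\varepsilon$.

We have $\log(1/\lambda)\le C\log\Lambda$ and $t\le C\log D/\log\rho'$. The required sample size is thus at most $C\rho^{1/4}\Lambda^2\log\Lambda\log D$, which is at most $n$ by the condition on $\rho$. Moreover,
$$\lambda^{-t}\le D^{C(1+\log\Lambda/\log\rho)}.$$
The last assertion follows by taking $\rho=C_\eta\Lambda^\eta$.

For Corollary 4.2, the assumed range of $\rho$ forces $k$ to be large. For the upper bound, use the parameters above with $\varepsilon=1/10$ and with $\rho/200$ in place of $\rho$, and apply the SQ part of Theorem 4.3.

For the lower bound, note that $33n\le D^3$ and $c\log D/\log\rho\ge2$. Theorem 4.2 then gives cost at least $D^{(c/4)\log k/\log\rho}$. ∎
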